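# Representative Action Selection with Relative Error, via a Comparison Inequality for Gaussian Polytopes

Claude

*Autonomous unpublished manuscript*

## Abstract

A representative set of actions is useful when its regret lies far below the scale of the rewards. Additive error bounds say little in that regime, so we ask how many sampled environments are needed to control regret in relative terms.

For every Gaussian bandit family, $\epsilon^{-2}\operatorname{polylog}(k/\delta)$ environments suffice to choose $k$ actions whose regret is at most $1+\epsilon$ times that of the best $k$ actions, plus $\delta$ times the diameter. Means and covariances are unknown, and the bound depends on neither the dimension nor the number of actions. Logarithmically many environments do not suffice: every algorithm needs order $\epsilon^{-2}\log^3k$, and this order is exact on a natural class of families.

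The main tool is a multiplicative comparison inequality for Gaussian vectors with arbitrary covariance. It shows that polylogarithmically many samples determine the probabilities of all rectangles to small relative error, including polynomially small probabilities.

## 1 Introduction

A decision-maker facing a large catalogue of options may prefer to keep a short list, chosen using past situations. Zhou, Kozdoba and Mannor (2025) formalized this for families of bandits. Their algorithm solves sampled instances and keeps the optimal actions, so it uses at least one instance for each action it keeps.

A good list loses very little. Telling a good list from the best one therefore means measuring the value of actions that matter only rarely. Can this be done from so few environments that most of those actions are never seen to win?

### 1.1 The Subset Selection Problem

Let $\mathcal A_{\rm full}\subset\mathbb R^n$ be compact. The expected reward of action $a$ in instance $\theta$ is
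$$\mu_a(\theta)=\nu_a+\langle a,\theta\rangle,\qquad \theta\sim\mathcal N(0,I_n),$$
where $\nu$ is continuous. The learner sees actions as labels and knows neither their vectors nor $\nu$. The family is *centered* if $\nu=0$. For nonempty $A\subseteq\mathcal A_{\rm full}$, define
$$V(A)=\mathbb E\max_{a\in A}\mu_a,\qquad R(A)=V(\mathcal A_{\rm full})-V(A),\qquad \mathrm{OPT}_k=\min_{|A|\le k}R(A).$$
Let $D=\max_{a,a'}\|\mu_a-\mu_{a'}\|_{L_2}>0$. We seek $\hat A$ with $|\hat A|\le k$ and
$$R(\hat A)\le(1+\epsilon)\,\mathrm{OPT}_k+\delta D. \tag{1}$$
Throughout, $0<\delta\le\epsilon\le1/2$ and $L=\log(2k/\delta)$.

### 1.2 The Subset Selection Algorithm

**Algorithm 1 (Gaussian plug-in selection).**

1. Sample instances $\theta_0,\dots,\theta_m$ and record their reward functions. Let $\bar\mu_a$ be the average reward of $a$.
2. For $\xi\sim\mathcal N(0,I_{m+1})$, define the surrogate rewards
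$$\hat\mu_a(\xi)=\bar\mu_a+\frac1{\sqrt m}\sum_{j=0}^m\xi_j\big(\mu_a(\theta_j)-\bar\mu_a\big).$$
3. Output a maximizer $\hat A$ of $\hat V(A)=\mathbb E_\xi\max_{a\in A}\hat\mu_a$ over $|A|\le k$.

The *centered variant* omits the leading term $\bar\mu_a$ in Step 2.

The algorithm uses whole reward functions, which an exhaustive solver computes anyway. Our bounds count sampled instances. We make no claim that Step 3 can be solved exactly in polynomial time.

### 1.3 Motivations

For a centered family with $N$ actions, the Johnson–Lindenstrauss lemma and the Sudakov–Fernique inequality give an error of order $V(\mathcal A_{\rm full})\sqrt{\log N/m}$ in every value $V(A)$. But regret is a small difference of two values.

In the RBF experiments of Zhou et al., actions lie on an interval, and a uniform grid gives $\mathrm{OPT}_k=O(k^{-2})$. The additive bound reaches this scale only when $m\gtrsim k^4$. Theorem 8 reaches it with $m=\operatorname{polylog}k$.

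A relative bound also certifies when a set is good enough. This gives a data-dependent stopping rule, which Zhou et al. list as future work.

### 1.4 Contributions

- **A Comparison Inequality.** If two Gaussian vectors nearly agree on sparse linear combinations, they agree multiplicatively on small orthant probabilities (Theorem 3). No nondegeneracy is assumed.
- **Regret Analysis.** Algorithm 1 achieves (1) on every Gaussian family with $m=\epsilon^{-2}L^{O(1)}$ (Theorem 8). The proof shows that every Gaussian family is clustered at the scale of its own regret (Lemma 7).
- **Lower Bounds.** Every algorithm needs $\Omega(\epsilon^{-2}\log^3k)$ instances (Theorem 9), matching Theorem 6(iii). If rewards are only sub-Gaussian, $\Omega(k)$ instances are needed (Proposition 10).

## 2 Related Work

**Action Subsets and Portfolios.** Zhou et al. (2025) and Zhou and Mannor (2025) bound regret through partitions of the action space. Balcan, Sandholm and Vitercik (2021) give distribution-free additive bounds for portfolios, with sample sizes that grow with the portfolio. Drygala et al. (2024) approximate the best portfolio's value within a constant factor.

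**Learning Gaussian Priors.** Wang, Kim and Kaelbling (2018) use the same empirical mean and covariance for Bayesian optimization. They require more training functions than downstream evaluations.

**Gaussian Comparison and the Bootstrap.** Step 2 is the Gaussian multiplier bootstrap. Additive comparison bounds are due to Chernozhukov, Chetverikov and Kato (2015), Fang, Koike, Liu and Zhao (2023), and Lopes and Masini (2026). The last paper allows general covariance and measures discrepancy by relative variances of pairwise combinations. Our Definition 1 is a higher-order version of this, in the style of restricted isometry (Candès and Tao, 2005).

The preprint arXiv:2612.11551 proves relative bootstrap consistency over rectangles in a moderate-deviation setting. As we understand it, it concerns the exceedance probabilities of simultaneous testing. Our rare event is that *all* constraints hold.

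**Convex Influence.** De, Nadimpalli and Servedio (2023, Proposition 69) consider intersections of $N$ halfspaces that contain the origin. They bound the derivative of Gaussian measure under dilation by $7\log N$. Lemma 2 gives $Cp\log(e/p)\log(2N)$ for any intersection of $N$ halfspaces with measure $p$.

**Dimension Reduction.** Makarychev, Makarychev and Razenshteyn (2019) show that logarithmic dimension preserves $k$-means costs multiplicatively. Our result is an analogue for regret, which is not a sum of distances. De, Nadimpalli, O'Donnell and Servedio (2024) and Nadimpalli (2026) sparsify a known Gaussian supremum, with error proportional to its expectation.

## 3 Problem Setup and Gaussian Polytopes

### 3.1 Gaussian Processes

The letters $C,c$ denote positive absolute constants that may change between occurrences. We write $g$ for a standard Gaussian vector, $\varphi$ for its density, and $w(S)=\mathbb E\sup_{v\in S}\langle v,g\rangle$. Vector inequalities are coordinatewise.

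Given the data, $\hat\mu$ is a Gaussian process. By rotation invariance,
$$\mathbb E_\xi\hat\mu_a=\nu_a+\frac{\langle a,g_0\rangle}{\sqrt{m+1}},\qquad \operatorname{Cov}_\xi(\hat\mu_a,\hat\mu_{a'})=\frac{\langle Ga,Ga'\rangle}m, \tag{2}$$
where $g_0\in\mathbb R^n$ and $G\in\mathbb R^{m\times n}$ have independent standard Gaussian entries.

We use the following standard facts; see Vershynin (2018) for the first three.

- **(F1) Concentration.** If $f$ is $\rho$-Lipschitz, each tail of $f(g)-\mathbb Ef(g)$ at level $u$ is at most $e^{-u^2/2\rho^2}$. A union of $N$ subsets of the radius-$\rho$ ball has width at most their largest width plus $\rho\sqrt{2\log N}$.
- **(F2) Sudakov.** A $\rho$-separated set of $N$ points has width at least $c\rho\sqrt{\log N}$.
- **(F3) Slepian.** For centered Gaussian vectors with unit variances, increasing the correlations does not decrease any probability $\mathbb P(X\le b)$.
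- **(F4) Log-concavity** (Prékopa, 1973; Barlow and Proschan, 1975). For Gaussian $X$, the function $b\mapsto\mathbb P(X\le b)$ is log-concave. A linear functional of $g$ conditioned on a convex set is log-concave. A nonnegative log-concave variable has standard deviation at most its mean.
- **(F5) Matrix deviation** (Liaw, Mehrabian, Plan and Vershynin, 2017, together with (F1)). Let $S$ be a symmetric subset of the unit ball and $u\ge1$. With probability at least $1-3e^{-u^2}$,
$$\sup_{v\in S}\Big(\big||Gv|-\sqrt m\,|v|\big|+|\langle v,g_0\rangle|\Big)\le C\,(w(S)+u).$$

### 3.2 Gaussian Polytopes

Fix nonzero $a_1,\dots,a_N\in\mathbb R^n$. Put $X_i=\langle a_i,g\rangle$ and $F(b)=\mathbb P(X\le b)$. Fix $b$ with $F(b)=p=e^{-\ell}>0$, and let $P=\{x:\langle a_i,x\rangle\le b_i\ \forall i\}$.

Let $z$ and $\Gamma$ be the mean and covariance of $g$ conditioned on $P$. Define
$$h_i=b_i-\langle a_i,z\rangle>0,\qquad d=n-\operatorname{tr}\Gamma,\qquad E_I=\operatorname{span}\{a_i:i\in I\}.$$
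The function $\log F$ is concave and finite near $b$. Hence it has a supergradient $\sigma$:
$$F(b+u)\le p\,e^{\langle\sigma,u\rangle}\quad\text{for all }u\in\mathbb R^N. \tag{3}$$

The first lemma says that a few constraints account for every direction in which $P$ is thin.

**Lemma 1.** *We have $\sigma\ge0$, $\sum_i\sigma_ia_i=-z$, $\sum_i\sigma_ih_i=d$, and $|z|^2\le2\ell$. Moreover, there is a set $I$ with $|I|\le2\ell$ such that $\operatorname{dist}(a_i,E_I)\le e\,h_i$ for all $i$.*

**Lemma 2.** *We have $d\le C(1+\ell)\log(2N)$. If $b\le0$, then $d\le2\ell$.*

### 3.3 Comparison with Relative Error

**Definition 1.** A Gaussian vector $Y$ is *$(s,\eta)$-close* to a Gaussian vector $X$ if every $\alpha$ with at most $s$ nonzero entries satisfies
$$|\operatorname{Var}\langle\alpha,Y\rangle-\operatorname{Var}\langle\alpha,X\rangle|\le\eta\operatorname{Var}\langle\alpha,X\rangle,\qquad |\langle\alpha,\mathbb EY-\mathbb EX\rangle|\le\eta\sqrt{\operatorname{Var}\langle\alpha,X\rangle}.$$

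**Theorem 3.** *Let $Y$ be $(s,\eta)$-close to $X$ in $\mathbb R^N$, and let $Q\ge\log(3N)$. If $\eta H\le c$, then*
$$|\mathbb P(Y\le b)-\mathbb P(X\le b)|\le C\eta H\,\mathbb P(X\le b)+4e^{-Q}$$
*in each of the following cases:*

*(i) $X,Y,b$ are arbitrary, $s=2Q+2$ and $H=Q^4$;*

*(ii) $X,Y$ are centered, $b\le0$, $s=2Q+2$ and $H=Q^2$;*

*(iii) $\operatorname{Corr}(X_1,X_i)\ge\kappa>0$ for all $i$, $s=2$ and $H=Q/\kappa^2$.*

*Proof sketch.* Condition on the coordinates supplied by Lemma 1. There are few of them, so their densities can be compared directly. On the remaining coordinates, Slepian's inequality replaces the change of covariance by one common random shift of the thresholds. Inequality (3) and Lemma 2 bound the multiplicative effect of that shift. □

**Corollary 4.** *Suppose there are $N$ actions and $m\ge C\epsilon^{-2}\log^{10}(2N/\delta)$. With probability at least $1-\delta$,*
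$$|\mathbb P_\xi(\hat\mu\in B)-\mathbb P(\mu\in B)|\le\epsilon\,\mathbb P(\mu\in B)+\delta$$
*simultaneously for all closed rectangles $B\subseteq\mathbb R^N$ and all sets $B=\{x:x_a=\max_{a'\in A}x_{a'}\}$ with $a\in A\subseteq\mathcal A_{\rm full}$.*

The second family of events gives the importance measure of Zhou et al. for every menu $A$ at once. The surrogate has rank at most $m$, so it may be singular with respect to the true law.

To pass from probabilities to values, put $\mathcal E(A)=\mathbb E\max_{i\in A}Y_i-\mathbb E\max_{i\in A}X_i$. Call $X$ *$\kappa$-pointed* if $\operatorname{Corr}(X_i,X_i-X_j)\ge\kappa$ for all $i\ne j$. With equal variances, this says that all pairwise correlations are at most $1-2\kappa^2$.

**Lemma 5.** *Let $X,Y$ be indexed by $A\cup B$, with $|A|,|B|\le k$ and $\|X_i-X_j\|_{L_2}\le D'$ for all $i,j$. Let $Q\ge\log(6k)$. Take $(s,H)$ from case (i) of Theorem 3, from case (ii) if $X,Y$ are centered, or from case (iii) if $X$ is $\kappa$-pointed. If $Y$ is $(s+1,\eta)$-close to $X$ and $\eta H\le c$, then*
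$$|\mathcal E(A)-\mathcal E(B)|\le C\eta H\;\mathbb E\Big|\max_AX-\max_BX\Big|+Cke^{-Q/2}D'.$$

## 4 Regret Analysis

From now on, $\mathcal E(A)=\hat V(A)-V(A)$. We prove the uniform estimate
$$|\mathcal E(A)-\mathcal E(B)|\le\frac\epsilon4\big(R(A)+R(B)\big)+\frac\delta4D\qquad\text{whenever }|A|,|B|\le k. \tag{4}$$
If $S$ attains $\mathrm{OPT}_k$, then $R(\hat A)-R(S)\le\mathcal E(\hat A)-\mathcal E(S)$. So (4) implies (1).

### 4.1 Bounds for Finite Action Spaces

**Theorem 6.** *Suppose there are $N$ actions. Then (4) and (1) hold with probability at least $1-\delta$ in each of the following cases:*

*(i) $m\ge C\epsilon^{-2}L^9\log(2N)$;*

*(ii) the family is centered, the centered variant is used, and $m\ge C\epsilon^{-2}L^5\log(2N)$;*

*(iii) the family is $\kappa$-pointed and $m\ge C\epsilon^{-2}\kappa^{-4}L^2\log(2N/\delta)$.*

**Remark (A Stopping Rule).** Take $k=N$ and put $\hat R(A)=\hat V(\mathcal A_{\rm full})-\hat V(A)$. Then (4) gives $|\hat R(A)-R(A)|\le(\epsilon R(A)+\delta D)/4$ for every subset $A$. Grow $A$ by any method, reusing the data freely, and stop when $\hat R(A)\le r$. The resulting set satisfies $R(A)\le(1+\epsilon)r+\delta D$.

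### 4.2 Bounds for Arbitrary Action Spaces

To remove the dependence on $N$, we give each action its own resolution. Fix $Q\ge1$, and set $\beta=e^{-Q}$ and $\lambda=\sqrt{2Q}$. Let $\mathrm{gap}_a=\max_{a'}\mu_{a'}-\mu_a$. Define $r_a$ as the smallest $r\in\{2^j\beta D:j\ge0\}$ with $\mathbb P(\mathrm{gap}_a\le r)\ge\beta$.

**Lemma 7 (Automatic clustering).** *There are a set $\mathcal C\subseteq\mathcal A_{\rm full}$ and a symmetric set $\mathcal U\subset\mathbb R^n$ such that every action $a$ lies in $\mathcal C+r_a\,\mathcal U$, and*
$$\log|\mathcal C|\le CQ^2,\qquad\sup_{u\in\mathcal U}|u|\le1/\lambda,\qquad w(\mathcal U)\le C\sqrt Q.$$

**Theorem 8 (Main theorem).** *For every Gaussian family and every $k$, if*
$$m\ge C\,\epsilon^{-2}\log^{14}(2k/\delta),$$
*then (4) and (1) hold with probability at least $1-\delta$.*

*Proof sketch.* In the analysis only, add independent noise of size $tr_a/\lambda$ to each action. This changes regret by a relative amount $O(t)$. By Lemma 7, the noisy surrogate is close to the noisy truth with $\eta$ of order $Q^2/(t\sqrt m)$. Compare successive noise levels using Lemma 5. The factors $t$ and $1/t$ cancel, which preserves the rate $m^{-1/2}$. □

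**Remark (Inexact Rewards).** Errors of size at most $\tau$ in the recorded rewards change each $\hat V(A)$ with $|A|\le k$ by at most $C\tau\sqrt{\log(2k)}$. The bound (1) increases by the same order.

### 4.3 Lower Bounds

**Theorem 9.** *Let $k$ exceed an absolute constant, and let $\delta\le\epsilon k^{-5}$. Suppose an algorithm achieves (1) with probability at least $2/3$ on every centered, $\frac13$-pointed family with $k+1$ actions. Then it uses at least $c\,\epsilon^{-2}\log^3k$ sampled reward functions.*

Take $\epsilon\ge1/k$ and $\delta=\epsilon k^{-5}$. By Theorems 6(iii) and 9, the sample complexity on $\frac13$-pointed families with polynomially many actions is
$$\Theta(\epsilon^{-2}\log^3k).$$

Zhou et al. also consider the sub-Gaussian increment condition $\mathbb P(|\mu_a-\mu_{a'}|\ge u)\le2e^{-u^2/2|a-a'|^2}$. Under that condition alone, no polylogarithmic bound is possible.

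**Proposition 10.** *For every algorithm that sees at most $k/2$ reward functions and outputs at most $k$ actions, some family satisfying the increment condition has $D\le1$, $\mathrm{OPT}_k=0$ and $\mathbb ER(\hat A)\ge1/4$.*

## 5 Conclusions and Future Work

Polylogarithmically many Gaussian environments determine a set of $k$ actions whose regret is nearly optimal in relative terms. The dependence on $\epsilon$ is optimal up to logarithms, and on pointed families the power of $\log k$ is exactly three.

For general families we have not determined the power, which lies between 3 and 14. The general bound is therefore of theoretical rather than numerical interest. We conjecture that 3 is correct.

---

## Appendix

**Summary.** Appendices A–C prove the results on Gaussian polytopes. Appendices D and E prove the upper bounds, and Appendix F proves the lower bounds.

## A Proof of Lemma 1

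**Step 1: Identities.** Since $F$ is nondecreasing, (3) gives $\sigma\ge0$. Replacing $b$ by $b+(\langle a_i,v\rangle)_i$ translates $P$ by $v$. Replacing $b$ by $b+\tau h$ dilates $P$ about $z$. The resulting measures are
$$\int_P\varphi(x+v)\,dx\qquad\text{and}\qquad(1+\tau)^n\int_P\varphi\big(x+\tau(x-z)\big)\,dx.$$
Their logarithmic derivatives at zero are $-z$ and $n-\operatorname{tr}\Gamma=d$. Since (3) is an equality at $u=0$, these equal $\sum\sigma_ia_i$ and $\sum\sigma_ih_i$.

**Step 2: Entropy.** The conditioned law has relative entropy $\ell$ with respect to the standard Gaussian. Projecting onto an $r$-dimensional subspace $E$ cannot increase this entropy. Nor can replacing the projected law by the Gaussian with the same mean $z_E$ and covariance $\Gamma_E$. Hence
$$|z_E|^2+\operatorname{tr}\Gamma_E-r-\log\det\Gamma_E\le2\ell. \tag{5}$$
Taking $E=\mathbb R^n$ and using $x-1-\log x\ge0$ gives $|z|^2\le2\ell$.

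**Step 3: Greedy selection.** We use a determinant argument of the kind found in greedy basis selection (DeVore, Petrova and Wojtaszczyk, 2013). Put $u_i=a_i/h_i$. Given $P$, the variable $b_i-X_i$ is nonnegative and log-concave with mean $h_i$. By (F4), $u_i^\top\Gamma u_i\le1$.

Starting from $I=\emptyset$, add an index $i$ whenever $\operatorname{dist}(u_i,E_I)>e$. After $r$ additions, let $U$ have the chosen vectors as columns. Then $\det(U^\top U)\ge e^{2r}$, while Hadamard's inequality gives $\det(U^\top\Gamma U)\le1$. So $\det\Gamma_{E_I}\le e^{-2r}$, and (5) gives $r\le2\ell$. At termination, $I$ has the required property. ∎

## B Proof of Lemma 2

By Lemma 1, $d=\langle\sigma,b\rangle+|z|^2$. This is at most $2\ell$ when $b\le0$.

In general, put $J=n-\mathbb E[|g|^2\mid P]=d-|z|^2$. (The derivative of the measure of $P$ under dilation about the origin is $pJ$.) It suffices to bound $J$. Set $t=\sqrt{8\log(2N)}$ and $\rho=1/(2et)$.

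**Step 1: Localization.** We reveal most of the Gaussian, as in stochastic localization (Eldan, 2013). Write $g=\sqrt{1-\rho^2}\,x+\rho y$ with $x,y$ independent standard Gaussians. Let $\mathbb E_*$ denote expectation given $g\in P$. The vector $-\rho x+\sqrt{1-\rho^2}\,y$ remains standard and independent of $g$. Therefore
$$n-\mathbb E_*|y|^2=\rho^2J,\qquad-\mathbb E_*\langle x,y\rangle=\rho\sqrt{1-\rho^2}\,J.$$

Given also $x$, the vector $y$ is a standard Gaussian conditioned on a polytope with the same normals $a_i$. Denote the parameters of that polytope by $p_x,\ell_x,z_x,d_x,\sigma^x$. The conditioned law of $x$ has density $p_x/p$ with respect to the Gaussian. So $\mathbb E_*(1/p_x)\le1/p$, and Jensen's inequality gives $\mathbb E_*\ell_x\le\ell$. It follows that
$$\mathbb E_*|z_x|^2\le2\ell,\qquad\mathbb E_*d_x\le\rho^2J+2\ell,\qquad-\mathbb E_*\langle x,z_x\rangle=\rho\sqrt{1-\rho^2}\,J. \tag{6}$$

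**Step 2: Sparse projections.** Let $\Omega(x)=\max_I\big(|x_{E_I}|^2-t^2|I|/2\big)$, where $x_E$ is the projection of $x$ onto $E$. Without conditioning,
$$\mathbb Ee^{\Omega/4}\le\sum_I2^{|I|/2}e^{-t^2|I|/8}=\Big(1+\frac{\sqrt2}{2N}\Big)^N\le e.$$
Hence $\mathbb E_*e^{\Omega/4}\le e/p$ and $\mathbb E_*\Omega\le4(1+\ell)$.

Fix $x$, and start from the set $I$ that Lemma 1 gives for the local polytope. Let $a_i^\perp$ be the component of $a_i$ orthogonal to $E_I$. While some $i$ has $\langle a_i^\perp,x\rangle>t|a_i^\perp|$, add it to $I$. After $r$ additions,
$$rt^2\le|x_{E_I}|^2\le\Omega+t^2(2\ell_x+r)/2.$$
At termination, therefore, $|x_{E_I}|^2\le2\Omega+2t^2\ell_x$. Enlarging $I$ only decreases the lengths $|a_i^\perp|$, so Lemma 1 gives
$$-\langle x,z_x\rangle=-\langle x_{E_I},z_x\rangle+\sum_i\sigma^x_i\langle a_i^\perp,x\rangle\le|x_{E_I}|\,|z_x|+et\,d_x.$$

**Step 3: Wrap up.** Take expectations, and apply Cauchy–Schwarz and (6):
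$$\rho\sqrt{1-\rho^2}\,J\le Ct(1+\ell)+et\rho^2J.$$
Since $et\rho=1/2$ and $\sqrt{1-\rho^2}\ge3/4$, we obtain $J\le Ct^2(1+\ell)$. ∎

## C Proof of Theorem 3

We first prove a one-sided bound in the notation of Section 3.2.

**Claim.** *Let $|I|\le2Q$, $\rho_i=\operatorname{dist}(a_i,E_I)$ and $\Lambda=\sum_i\sigma_i\rho_i$. If $Y$ is $(|I|+2,\eta)$-close to $X$ and $\eta\le1/4$, then*
$$\mathbb P(Y\le b)\le e^{C\eta(Q+\Lambda^2)}\,(p+e^{-Q}). \tag{7}$$

**Step 1: Decomposition.** Let $U$ be the coordinates of $g$ in an orthonormal basis of $E_I$. This vector is a linear function of $(X_i)_{i\in I}$. Write
$$X_i=\langle v_i,U\rangle+\rho_iW_i,$$
where each $W_i$ is standard normal and $W$ is independent of $U$.

Define $U'$ and $W_i'$ by applying the same linear maps to $Y$. Then $Y_i=\langle v_i,U'\rangle+\rho_iW_i'$. When $\rho_i=0$ the last term is absent, and the identity holds almost surely by closeness.

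Closeness applies to every linear combination of $U,W_i,W_j$. Thus $\|\operatorname{Cov}U'-\mathrm{Id}\|$, $|\mathbb EU'|$ and $|\mathbb EW_i'|$ are at most $\eta$. By polarization, so is $|\operatorname{Cov}(W_i',U')|$.

Choose $T=C\sqrt Q\ge1$ so that the events $|U'|>T$ and $\max_i|W_i|>T$ each have probability at most $e^{-Q}/2$. On $\{|U'|\le T\}$, the Gaussian density and regression formulas give two bounds:

- the density of $U'$ is at most $e^{C\eta Q}$ times that of $U$;
- $|\mathbb E[W_i'\mid U']|\le\eta+\frac{\eta}{1-\eta}(T+\eta)\le4\eta T$.

**Step 2: Residual correlations.** Write $W_i'-\mathbb E[W_i'\mid U']=t_i\tilde W_i$, with $\tilde W_i$ standard normal. The vector $\tilde W$ is independent of $U'$.

A conditional variance is the least variance obtainable by subtracting a linear function of the conditioning vector. So closeness gives, for all real $\alpha,\alpha'$,
$$\big|\operatorname{Var}(\alpha t_i\tilde W_i+\alpha't_j\tilde W_j)-\operatorname{Var}(\alpha W_i+\alpha'W_j)\big|\le\eta\operatorname{Var}(\alpha W_i+\alpha'W_j).$$
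In particular, $|t_i^2-1|\le\eta$. Let $c_{ij}$ and $\tilde c_{ij}$ be the correlations of $W$ and $\tilde W$. Taking $\alpha=1/t_i$ and $\alpha'=-1/t_j$ gives
$$1-\tilde c_{ij}\ge\frac{1-\eta}{t_it_j}(1-c_{ij})\ge(1-2\eta)(1-c_{ij}).$$
Hence the correlations of $\tilde W$ are at most those of $W_i^*=\sqrt{1-2\eta}\,W_i+\sqrt{2\eta}\,Z$, where $Z$ is a single independent standard normal.

**Step 3: A common shift.** Apply the two bounds of Step 1, and then (F3) conditionally on $U$:
$$\mathbb P(Y\le b)\le\tfrac12e^{-Q}+e^{C\eta Q}\,\mathbb P\big(\langle v_i,U\rangle+\rho_it_iW_i^*\le b_i+4\eta T\rho_i\ \ \forall i\big).$$
We have $|t_i\sqrt{1-2\eta}-1|\le3\eta$. So when $\max_i|W_i|\le T$, the last event implies
$$X_i\le b_i+\rho_i\big(7\eta T-t_i\sqrt{2\eta}\,Z\big)\quad\text{for all }i.$$
By (3), applied conditionally on $Z$, this has probability at most
$$p\;\mathbb E\exp\Big(7\eta T\Lambda-\sqrt{2\eta}\,Z\sum_i\sigma_i\rho_it_i\Big)\le p\,e^{7\eta T\Lambda+2\eta\Lambda^2}.$$
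This proves (7).

**Step 4: Wrap up.** A coordinate of zero variance is the same constant under both laws. Either both probabilities vanish, or that coordinate can be deleted.

For $\tau\in[0,1]$, let $X^\tau$ be the Gaussian whose mean and covariance interpolate linearly from those of $X$ to those of $Y$. Any two of these vectors are $(s,2\eta)$-close. The function $f(\tau)=\mathbb P(X^\tau\le b)$ is continuous, since all coordinate variances are positive.

Suppose $f(\tau)\ge e^{-Q}$. Subtract the mean of $X^\tau$ from all vectors and from $b$, and apply the Claim with $X^\tau$ as the reference vector.

- In cases (i) and (ii), take $I$ from Lemma 1, so that $\Lambda\le ed$. By Lemma 2, $\Lambda\le CQ^2$ and $\Lambda\le CQ$, respectively.
- In case (iii), take $I=\emptyset$. Correlations of $X^\tau$ differ from those of $X$ by at most $2\eta\le\kappa/2$. Hence $\frac\kappa2\Lambda\le\sum_i\sigma_i\langle a_i,a_1/|a_1|\rangle\le|z|\le\sqrt{2Q}$.

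In every case $Q+\Lambda^2\le CH$. Thus, with $\omega=C\eta H\le1$, every $\tau'$ satisfies $f(\tau')\le(1+\omega)(f(\tau)+e^{-Q})$.

If instead $f(\tau)<e^{-Q}<f(\tau')$, apply this bound at an intermediate point where $f=e^{-Q}$. It gives $f(\tau')\le4e^{-Q}$. So for all $\tau,\tau'$,
$$f(\tau')\le(1+\omega)f(\tau)+4e^{-Q}.$$
Using both orders of the endpoints gives $|f(1)-f(0)|\le\omega\min\{f(0),f(1)\}+4e^{-Q}$. ∎

## D Proofs of Lemma 5, Theorem 6 and Corollary 4

**Proof of Lemma 5.** The gain from adding $i$ to a nonempty set $S$ is
$$\mathbb E\Big(X_i-\max_{j\in S}X_j\Big)_+=\int_0^\infty\mathbb P(X_j-X_i\le-u\ \ \forall j\in S)\,du.$$
The vector of differences for $Y$ is $(s,\eta)$-close to that for $X$, and the thresholds are nonpositive. So Theorem 3 applies to the integrand. In the pointed case, first prepend the coordinate $-X_i$ and let its threshold tend to infinity.

Use Theorem 3 for $u\le D'e^{Q/2}$. For larger $u$, both integrands are at most $CD'^2/u^2$, by Markov's inequality for a single squared difference. The two gains therefore differ by at most $C\eta H$ times the gain for $X$, plus $CD'e^{-Q/2}$.

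Build $A\cup B$ one element at a time, first from $A$ and then from $B$. There are at most $2k$ additions, and their gains for $X$ sum to $\mathbb E|\max_AX-\max_BX|$. Summing the errors proves the lemma. ∎

**Proof of Theorem 6.** By (F1), the unit vectors spanned by at most $s+1$ of the $N$ actions form a set of width at most $C\sqrt{s\log(2N)}$. By (2) and (F5), with probability at least $1-\delta$ the surrogate is $(s+1,\eta)$-close to the truth, where
$$\eta=C\sqrt{\frac{s\log(2N)+\log(3/\delta)}m}, \tag{8}$$
provided this is at most one.

Apply Lemma 5 with $Q$ a large constant multiple of $L$, so that its additive term is at most $\delta D/4$. In each case, the assumed bound on $m$ gives $\eta H\le c$ and $C\eta H\le\epsilon/4$. Finally, $\mathbb E|\max_A\mu-\max_B\mu|\le R(A)+R(B)$. This proves (4). ∎

**Proof of Corollary 4.** Use (8) and Theorem 3(i) with $Q=C\log(2N/\delta)$. Apply the theorem to $(\mu,-\mu)$ for rectangles, and to $(\mu_{a'}-\mu_a)_{a'\in A}$ for the other events. ∎

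## E Proofs of Lemma 7 and Theorem 8

The function $\mathrm{gap}_a$ is $D$-Lipschitz in $\theta$. Minimality of $r_a$, Markov's inequality and (F1) give
$$\mathbb P(r_a>2\,\mathrm{gap}_a+\beta D)\le\beta,\qquad\mathbb E\,\mathrm{gap}_a-\lambda D\le r_a\le4\,\mathbb E\,\mathrm{gap}_a+\beta D. \tag{9}$$

### Proof of Lemma 7

**Step 1: Classes.** Expected gaps of different actions differ by at most $D$. By (9) and $r_a\ge\beta D$, any two scales $r_a$ have ratio at most $13\lambda/\beta$. So they take at most $CQ$ values.

Partition the actions according to $r_a$, and according to which interval of length $\beta D$ contains $\nu_a$. There are at most $CQ/\beta$ classes.

**Step 2: Local widths.** Fix a class $S$ with scale $r$, an action $a\in S$, and $\rho\ge r/\lambda$. The function
$$\phi(\theta)=\sup\{\langle a'-a,\theta\rangle:a'\in S,\ |a'-a|\le\rho\}$$
is $\rho$-Lipschitz and at most $\mathrm{gap}_a+r$. Thus $\mathbb P(\phi\le2r)\ge\beta$, and (F1) yields
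$$\mathbb E\phi\le2r+\lambda\rho\le3\lambda\rho. \tag{10}$$
By (F2), the points of $S$ within distance $\rho$ of $a$ are covered by $e^{CQ}$ balls of radius $\rho/2$ centered in $S$.

**Step 3: Iteration.** Start from the least radius $2^jr/\lambda$, $j\ge0$, that is at least $D$. After at most $CQ$ halvings, $S$ is covered by $e^{CQ^2}$ balls of radius $r/\lambda$.

Let $\mathcal C$ collect the centers from all classes. Let $\pi(a)$ be a center that covers $a$ within its own class, and set $\mathcal U=\{\pm(a-\pi(a))/r_a:a\in\mathcal A_{\rm full}\}$. This set has radius at most $1/\lambda$. By (10), it is a union of $e^{CQ^2}$ sets of width at most $3$. So (F1) gives $w(\mathcal U)\le3+CQ/\lambda\le C\sqrt Q$. ∎

### Proof of Theorem 8

We choose an integer $J$ and a number $Q\ge\log(6k)$ at the end. Put
$$t_j=2^{-j-2}\ \ (0\le j\le J),\qquad\zeta=k^3\sqrt\beta/\delta,\qquad\bar R(A)=R(A)+\delta D.$$
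Our choices will ensure
$$\zeta\le1,\qquad Q^6/\sqrt m\le c\,t_J. \tag{11}$$

For an action $a$, a level $t\in\{t_0,\dots,t_J\}$ and $\iota\in\{0,1\}$, introduce a *copy* with reward
$$\mu_a+t\,r_a\,(Z_{a,t,\iota}/\lambda-\iota),$$
where the $Z$'s are independent standard normals. Its surrogate reward is $\hat\mu_a$ plus the same term. Write $A^t$ and $A^{t-}$ for the copies of $A$ with $\iota=0$ and $\iota=1$. Extend $V$, $\hat V$ and $\mathcal E$ to sets of copies.

**Step 1: Closeness.** Let $s=2Q+3$. Consider a combination $\alpha$ of at most $s$ distinct copies, all of level at least $t$, with true variance one. Let $a_i$ be the underlying actions and $v=\sum\alpha_ia_i$. Then $|v|\le1$ and $\sum\alpha_i^2r_{a_i}^2\le\lambda^2/t^2$. Hence $\sum|\alpha_i|r_{a_i}\le\sqrt s\,\lambda/t$.

By Lemma 7, $v=v_1+v_2$, where $v_2\in(\sqrt s\,\lambda/t)\operatorname{conv}\mathcal U$ and $v_1$ lies in the span of at most $s$ points of $\mathcal C$. Also $|v_2|\le\sqrt s/t$, so $|v_1|\le2\sqrt s/t$. The set of all such $v$ therefore has width at most
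$$\frac{C\sqrt s}t\sqrt{s\log(2|\mathcal C|)}+\frac{\sqrt s\,\lambda}t\,w(\mathcal U)\le\frac{CQ^2}t.$$

Apply (2) and (F5) at each level. With probability at least $1-3(J+1)\beta$, for every $j$, every finite family of copies of level at least $t_j$ has a surrogate that is
$$\big(s,\ CQ^2/(t_j\sqrt m)\big)\text{-close to the truth.} \tag{12}$$
Fix data for which this holds, and sets $A,B$ of size at most $k$.

**Step 2: Effect of the noise.** For $a\in A$ we have $\mathbb E\,\mathrm{gap}_a\le R(A)+kD$. By (9),
$$r_a\le5(k/\delta)\bar R(A). \tag{13}$$
Let $A'$ be $A^t$ or $A^{t-}$. Outside an event of probability at most $3k\beta$, every $a\in A$ has $|Z_{a,t,\iota}|\le\lambda$ and $r_a\le2\,\mathrm{gap}_a+\beta D$. Each reward is then perturbed by at most $4t\,\mathrm{gap}_a+2t\beta D$. Since $4t\le1$,
$$\Big|\max_{A'}\mu-\max_A\mu\Big|\le4t\min_{a\in A}\mathrm{gap}_a+2t\beta D.$$
On the exceptional event, the difference is at most $t\sum_{a\in A}r_a(|Z_{a,t,\iota}|+1)$. By Cauchy–Schwarz and (13), this contributes at most $Ct\zeta\bar R(A)$ in expectation. Hence
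$$\mathbb E\Big|\max_{A'}\mu-\max_A\mu\Big|\le Ct\,\bar R(A). \tag{14}$$

**Step 3: Comparing levels.** Let $A',A''$ be consecutive members of the list
$$A^{t_0},\ A^{t_1},\ \dots,\ A^{t_J},\ A^{t_J-}.$$
By (13), their union has $L_2$-diameter at most $C(k/\delta)\bar R(A)$. Apply Lemma 5 with $H=Q^4$; its hypothesis follows from (11) and (12). The factor $1/t$ in (12) cancels the factor $t$ in (14), giving
$$|\mathcal E(A')-\mathcal E(A'')|\le C\big(Q^6/\sqrt m+\zeta\big)\bar R(A).$$
The same holds for $B$. Lemma 5 at level $t_0=1/4$ also gives
$$|\mathcal E(A^{t_0})-\mathcal E(B^{t_0})|\le C\big(Q^6/\sqrt m+\zeta\big)\big(\bar R(A)+\bar R(B)\big).$$

**Step 4: Removing the noise.** Jensen's inequality gives $\hat V(A)\le\hat V(A^{t_J})$. Since $\mathbb E(Z/\lambda-1)_+\le\beta$, we also have
$$\hat V(A^{t_J-})\le\hat V(A)+\beta\sum_{a\in A}r_a\le\hat V(A)+5\zeta\bar R(A).$$
Together with (14), these inequalities give
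$$\mathcal E(A^{t_J-})-C(t_J+\zeta)\bar R(A)\le\mathcal E(A)\le\mathcal E(A^{t_J})+Ct_J\bar R(A).$$

**Step 5: Wrap up.** Summing Steps 3 and 4,
$$|\mathcal E(A)-\mathcal E(B)|\le C\Big[t_J+(J+1)\big(Q^6/\sqrt m+\zeta\big)\Big]\big(\bar R(A)+\bar R(B)\big).$$
Choose the least $J$ with $Ct_J\le\epsilon/12$. Since $\delta\le\epsilon$, we have $J=O(L)$.

Next take $Q$ to be a large constant multiple of $L$. This gives $\zeta\le1$, $C(J+1)\zeta\le\epsilon/12$ and $3(J+1)\beta\le\delta$.

Finally, $m\ge C'\epsilon^{-2}L^{14}$ with $C'$ large ensures (11) and $C(J+1)Q^6/\sqrt m\le\epsilon/12$. The total is at most $\frac\epsilon4(\bar R(A)+\bar R(B))$, which implies (4) because $\epsilon\le1/2$. ∎

## F Proofs of Theorem 9 and Proposition 10

### Proof of Theorem 9

**Step 1: The families.** Take $k+1$ independent centered rewards. One hidden action $j$ has standard deviation $\tau=1-4\epsilon/\log k\ge1/2$, and the others have standard deviation one. These families are $\frac13$-pointed, and $D\le\sqrt2$.

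Let $M$ be the maximum of $k-1$ independent standard normals. Put $\psi(x)=\mathbb E(xZ-M)_+$, with $Z$ another independent standard normal. Let $R_i$ be the regret from omitting only action $i$. Then $R_j\le\psi(\tau)$. For $i\ne j$, convexity gives
$$R_i-R_j=\psi(1)-\psi(\tau)\ge\frac{4\epsilon}{\log k}\,\psi'(\tau).$$

**Step 2: A mistake is costly.** We have $\psi'(\tau)=\mathbb E\varphi(M/\tau)$. For large $k$, $\mathbb P(|M|\le\sqrt{2\log k})\ge1/2$, so $\psi'(\tau)\ge k^{-4}/6$.

Also $\mathbb E(Z-y)_+\le\varphi(y)/y^2$ for $y>0$, and $\mathbb P(M<\sqrt{\log k})\le e^{-k^{1/3}}$ for large $k$. Splitting on this event and using Cauchy–Schwarz,
$$\psi(\tau)\le\frac{\psi'(\tau)}{\log k}+2e^{-k^{1/3}/2}\le\frac{2\psi'(\tau)}{\log k}.$$
Therefore $\mathrm{OPT}_k=R_j$, and
$$R_i-R_j\ge\epsilon R_j+\frac{2\epsilon\,\psi'(\tau)}{\log k}>\epsilon R_j+\delta D.$$
Every set of at most $k$ actions other than the complement of $j$ omits some $i\ne j$. So an output satisfying (1) identifies $j$.

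**Step 3: Information.** Between any two hypotheses, one instance has relative entropy $\frac12(\tau^{-1}-\tau)^2\le C\epsilon^2/\log^2k$. For an algorithm using $m$ instances, Fano's inequality gives
$$\frac{Cm\epsilon^2}{\log^2k}+\log2\ge\frac23\log(k+1).$$
Rearranging proves the theorem. ∎

### Proof of Proposition 10

Take actions $e_1,\dots,e_{2k}$ and a uniformly random hidden subset $S$ of size $k$. An instance $\theta$ is uniform on $S$, and $\mu_a=\langle a,\theta\rangle$. Reward differences are at most one, so $D\le1$. The increment condition holds because $2e^{-1/4}>1$. Moreover, $R(A)=1-|A\cap S|/k$, so $\mathrm{OPT}_k=0$.

The sample reveals some number $r\le k/2$ of members of $S$. Every other action has posterior probability $(k-r)/(2k-r)\le1/2$ of belonging to $S$. Given the sample, the expected size of $\hat A\cap S$ is thus at most $r+(k-r)/2\le3k/4$. Hence some fixed $S$ gives expected regret at least $1/4$. ∎
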